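# Multi-agent policy evaluation over noisy jointly connected digraphs takes cubic time in the worst case

Claude

*Autonomous unpublished manuscript*

Policy evaluation estimates the value function of a fixed policy. In multi-agent reinforcement learning, the data for this task are spread over a network. The agents may observe a common state and receive private rewards (parallel computing), or each may sample its own part of the state space (distributed exploring).

Chen et al. [1] treated both settings with a primal-dual iteration based on Laplacian averaging [2]. They considered time-varying, directed, jointly connected graphs and proposed online time-averaging as a filter against noise. Their theorems give an $O(1/\sqrt t)$ rate for the saddle value, but contain no noise model. We ask how many rounds this problem requires, whatever the algorithm, when the Laplacian feedback is noisy.

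Earlier results cover parts of the question. Plain row-stochastic mixing generally solves a wrongly weighted problem [3]. Liang et al. [4] removed this bias on time-varying digraphs with noiseless links, with a guaranteed contraction rate that can be exponentially small in the number $N$ of agents. For noisy links, a mean-square rate $O(t^{-1/2})$ is known when the mixing matrices share a stationary vector [5], and a rate near $O(t^{-1/3})$ is known for a fixed row-stochastic matrix [6]. On certain fixed graphs, the time for noisy averaging scales almost like the diameter [7]. Known lower bounds include a quadratic one for a restricted class of noiseless iterations [8] and a linear one for noisy rumor spreading [9]. Closest to our argument is the bound of order $\min\{N,\varepsilon^{-2}\}$, divided by the bandwidth, for counting in fixed digraphs [10].

We determine the worst-case round complexity up to logarithmic factors. Suppose that features and messages have fixed dimensions and that transmissions have bounded amplitude. Let $B$ be the connectivity window, $\alpha\le1/2$ the smallest edge weight, and $\sigma\ge\alpha$ the noise level. For large $N$ and small $\varepsilon$, anonymous agents reach accuracy $\varepsilon$ in

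$$\widetilde\Theta\Big(\frac{N^2B^2\sigma^2}{\alpha^2}\,\min\{N,\varepsilon^{-2}\}\Big)$$

rounds and no fewer, where the tilde hides powers of $\ln(NBσ/(\alpha\varepsilon))$. Accuracy of order $N^{-1/2}$ or better therefore costs cubic time. The lower bound allows arbitrary nonlinear, randomized protocols with unlimited memory. It uses only independent Gaussian noise and graph sequences fixed before the run.

**Problem description.** As in [1], agent $i$ holds statistics $(\hat{\boldsymbol A}_i,\hat{\boldsymbol b}_i,\hat{\boldsymbol C}_i)$. These estimate $\mathbb E[\phi(\phi-\gamma\phi')^\top]$, $\mathbb E[r_i\phi]$ and $\mathbb E[\phi\phi^\top]$, where $\phi,\phi'\in\mathbb R^d$ are the features of consecutive states, $r_i$ is the local reward, and $\gamma\in[0,1)$ is the discount factor. The regularized projected Bellman error is minimized at the saddle point $(\theta^*,\omega^*)$ of

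$$\min_\theta\max_\omega\ \frac1N\sum_{i=1}^N\Big[\omega^\top(\hat{\boldsymbol A}_i\theta-\hat{\boldsymbol b}_i)-\frac12\omega^\top\hat{\boldsymbol C}_i\omega+\frac\rho2\|\theta\|^2\Big],\qquad \rho>0. \tag{1}$$

We assume that $\|\hat{\boldsymbol A}_i\|\le2$, $\|\hat{\boldsymbol b}_i\|\le1$ and $\|\hat{\boldsymbol C}_i\|\le1$. The matrices $\hat{\boldsymbol C}_i$ are symmetric and their average is at least $\mu I$, where $0<\mu\le1/d$.

In round $t$, agent $i$ transmits $x_i(t)\in[0,1]^D$ and then observes

$$y_i(t)=\sum_j a_{ij}(t)\big(x_j(t)-x_i(t)\big)+\sigma e_i(t). \tag{2}$$

The $e_i(t)$ are independent standard Gaussian vectors. Some amplitude limit is needed, since otherwise rescaling removes the noise. We say that $i$ *listens to* $j$ when $a_{ij}(t)>0$. A deterministic sequence of weights is *admissible* if:

- every nonzero weight is at least $\alpha$, and $\sum_ja_{ij}(t)\le1$;
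- the union of any $B$ consecutive graphs is strongly connected.

A *protocol* computes each agent's transmissions and output from its data, its random seed and its past observations. It may depend on all the parameters, but it is not told the graphs. The iteration of [1], with noisy Laplacian terms and iterates confined to a box, is an example with $D=2d$. A protocol is *$\varepsilon$-accurate* if, for all data and every admissible sequence, all outputs lie within $\varepsilon$ of $\theta^*$ with probability at least $2/3$.

Throughout, $0<\alpha\le\min\{1/2,\sigma\}$, and

$$\tau=(NB\sigma/\alpha)^2,\qquad \Lambda=\ln(NB\sigma/\alpha).$$

The letters $c,C$ denote positive constants that depend only on $d,D,\gamma,\rho,\mu$ and may change from line to line.

**Distributed policy evaluation algorithm.** The algorithm uses online time-averaging as a detector. Time is divided into slots of $W$ rounds. Each agent enters a slot with a binary flag and transmits its current flag in every coordinate. Let $y_{i,s}$ be the first coordinate of its observation in round $s$ of the slot. The update is

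$$y^{\rm a}_{i,s}=\frac{s-1}{s}\,y^{\rm a}_{i,s-1}+\frac1s\,y_{i,s},\qquad\text{set the flag to 1 if } s\,y^{\rm a}_{i,s}\ge h. \tag{3}$$

With the parameters below, every final flag equals the logical OR of the initial flags with high probability.

The slots implement the classical binary countdown. Each agent forms a string consisting of $\lceil\log_2(10N^2)\rceil$ random tag bits, followed by its statistics rounded to a grid of mesh $c\varepsilon$. The strings have a common length $M\le C\ln(N/\varepsilon)$.

A *contest* lasts $M$ slots. In slot $k$, each remaining contender starts with its $k$th bit as its flag, and all other agents start with 0. A contender withdraws if its bit is 0 and the result is 1. Everyone thus learns the largest contending string, and its owner stays out of later contests.

After $n$ contests, each agent averages the $n$ announced statistics and solves (1) locally with these averages. The parameters are

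$$n=\min\{N,\lceil C\varepsilon^{-2}\rceil\},\quad \Gamma=\ln(40NnM),\quad W=B\lceil64\tau\Gamma/B\rceil,\quad h=\sigma\sqrt{2W\Gamma}.$$

The algorithm needs no labels, out-degrees or weight balance.

**Main results.** We first bound the running time of the algorithm, and then show that no protocol is substantially faster. All proofs are in Appendix A.

**Theorem 1.** For $N\ge2$ and $0<\varepsilon\le1$, the algorithm is $\varepsilon$-accurate and uses at most

$$C\,\tau\min\{N,\varepsilon^{-2}\}\ln^2(N/\varepsilon)$$

rounds.

**Theorem 2.** Let $N\ge C$ and $0<\varepsilon\le c$. Consider an $\varepsilon$-accurate protocol that runs for $T$ rounds and may use shared randomness.

(i) If the agents are anonymous, or carry arbitrarily assigned distinct labels from $\{1,\dots,2N\}$, then
$$T\ge c\,\tau\min\{N,\varepsilon^{-2}\}/\Lambda^5 .$$

(ii) If the labels are known to be exactly $1,\dots,N$, then
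$$T\ge c\,\tau\min\{N,\varepsilon^{-1}\}/\Lambda^5 .$$

Both bounds hold even if all in-degrees are at most two, all nonzero weights equal $\alpha$, and the matrices $\hat{\boldsymbol A}_i,\hat{\boldsymbol C}_i$ are common and known.

Up to logarithms, Theorems 1 and 2(i) say that the best error after $T$ rounds is $\sqrt{\tau/T}$ for $\tau\le T\le N\tau$. Near $T=N\tau=N^3B^2\sigma^2/\alpha^2$, it falls from $N^{-1/2}$ to any prescribed inverse power of $N$. By part (ii), a known indexing of the agents does not avoid the cubic cost at accuracy $1/N$.

Theorem 2 rests on an information bound for the following random network. Fix an integer $L\ge2$, put $m=L2^L$, and let $p\in(0,1]$. The network has a *hub*, some data *holders*, and two *sides*. Each side has a chain of *collectors*, $L$ layers of $m$ *relays*, and an *outlet*. The last collector of a chain is called layer 0, or $J_0$. Every edge has weight $\alpha$.

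1. The hub listens to both outlets. The holders and the first collector of each chain listen to the hub. Every later collector listens to its predecessor.
2. Each relay has a dedicated collector on its side, which listens to it.
3. Each side has a dedicated collector for every possible holder label. The side's *input* is a set of these labels together with their data. A dedicated collector listens to its holder exactly when that label is in the input.
4. In each round, each side independently draws a uniform relay $J_l$ from every layer $l=1,\dots,L$ and tosses a coin with success probability $p$. The outlet always listens to $J_L$. On success, $J_l$ listens to $J_{l-1}$ for every $l$. All relays not assigned an edge in this way listen to the hub.

Call the two inputs $Z$ and $Z'$. They must agree on the data of common labels. The holders present are those in their union, whose size is fixed. All other agents have fixed labels and data.

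Let $\Pi$ be the transmissions of the two outlets in rounds $1,\dots,T$. Let $\Omega$ consist of all random seeds and all noise at the hub and at the possible holders.

**Theorem 3.** For every protocol on this network and every finitely supported distribution of $(Z,Z')$, independent of the seeds, noise and draws,

$$I(Z,Z';\Pi\mid\Omega)\le C\,L\,T\Big(\frac{p\alpha}{m\sigma}\Big)^2. \tag{4}$$

A layer as a whole can absorb information at a rate of order $1/m$. The content of (4) is that only about $1/m^2$ per round survives $L$ layers, even though the collectors monitor every relay and the hub provides feedback. The proof adapts correlation reduction by conditioning [11, 12] to a dynamic network with feedback. We combine it with the overlapping-listeners idea of Kuhn and Oshman [10], which forces the two sides to exchange much information to avoid counting a reward twice.

The results have three limits. The constants may grow exponentially with $D$. The lower bound is not claimed for undirected or balanced graphs. For agents labelled exactly $1,\dots,N$, a gap remains at accuracies between $1/N$ and a constant.

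**Hard instances: case 1 parallel computing.** Take $d$ states, tabular features and a uniformly distributed next state. Give agent $i$ a constant reward $r_i\in\{0,1\}$ and the exact statistics

$$\hat{\boldsymbol A}_i=\frac1d\Big(I-\frac\gamma d\mathbf 1\mathbf 1^\top\Big),\qquad \hat{\boldsymbol b}_i=\frac{r_i}d\mathbf 1,\qquad \hat{\boldsymbol C}_i=\frac1dI .$$

Solving (1) gives

$$\theta^*=c_*\Big(\frac1N\sum_ir_i\Big)\mathbf 1,\qquad c_*=\frac{1-\gamma}{(1-\gamma)^2+\rho d}. \tag{5}$$

Theorem 2 is proved on these instances, so the cost is present even without sampling error.

**Hard instances: case 2 distributed exploring.** Take $N$ cells of $d$ states each, with the next state uniform over all $Nd$ states. The feature of a state is the unit vector of its position in its cell, and the reward in cell $i$ is $r_i$. If agent $i$ explores the transitions that start in cell $i$, its statistics are those of case 1. Theorem 2 therefore applies to both settings.

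## Appendix A

Information and Kullback–Leibler divergence (KL) are measured in nats.

### A.1 Proof of Theorem 1

Fix an agent and a slot. By the Gaussian maximal inequality, some partial sum of the noise in (3) reaches $h$ in absolute value with probability at most $2e^{-h^2/(2\sigma^2W)}=2e^{-\Gamma}$. There are $NnM$ such pairs, so with probability at least $0.95$ this never happens. We work on that event.

If all initial flags in a slot are 0, the observations are pure noise and no flag changes.

Now suppose that some initial flag is 1 and some final flag is 0. Split the slot into blocks of $B$ rounds. In each block, joint connectivity supplies an edge from an agent whose flag was 1 at the start of the block to an agent $i$ whose flag was 0. There are two possibilities.

- Agent $i$ raises its flag during the block. This accounts for at most $N$ blocks.
- Agent $i$ keeps flag 0, and the noiseless part of its running sum grows by at least $\alpha$. That part is nondecreasing while the flag is 0, and it is below $2h$ as long as the threshold has not been reached. This accounts for at most $2Nh/\alpha$ blocks.

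Hence $W\le NB+2NBh/\alpha=NB+2\sqrt{2\tau\Gamma W}$. Since $W\ge64\tau\Gamma$ and $NB\le\tau$, both terms are below $W/2$, a contradiction. So every slot computes the OR.

The tags are distinct with probability at least $0.95$. Given this, the owners of the $n$ largest tags form a uniform sample without replacement. Before rounding, the sample mean of their statistics has mean-square error at most $C/n$, and zero error if $n=N$. For any fixed $c'>0$, Markov's inequality lets us choose the constants in the algorithm so that the total error is at most $c'\varepsilon$ with probability at least $0.9$.

With bars denoting network averages, the saddle point solves

$$\begin{pmatrix}\rho I&\bar{\boldsymbol A}^\top\\-\bar{\boldsymbol A}&\bar{\boldsymbol C}\end{pmatrix}\begin{pmatrix}\theta\\ \omega\end{pmatrix}=\begin{pmatrix}0\\-\bar{\boldsymbol b}\end{pmatrix}.$$

The symmetric part of this matrix is at least $\min\{\rho,\mu\}I$, so its inverse has norm at most $1/\min\{\rho,\mu\}$. For small $c'$, a perturbation of size $c'\varepsilon$ keeps it invertible and moves the solution by at most $\varepsilon$.

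The total failure probability is at most $0.2$. The running time is $nMW\le65nM\tau\Gamma$, and $M,\Gamma\le C\ln(N/\varepsilon)$. ∎

### A.2 Proof of Theorem 3

We introduce an observer who receives weak random measurements of each layer, called probes. They exist only in the analysis. We show that the probes reveal little information, yet make each successive layer more predictable.

**Notation.** Put $a=\alpha/\sigma\le1$ and $\lambda=(pa/m)^2$. Let $x_o$ be the hub's transmission, and put $u_j=x_j-x_o\in[-1,1]^D$. For a relay or outlet $j$, define its *residual*

$$\xi_j=\big(y_j-\alpha(x_o-x_j)\big)/\sigma .$$

Such an agent listens to exactly one agent $i$, and $\xi_j=au_i+e_j$. If $i$ is the hub, the residual is pure noise.

Let $\mathcal H_t$ be generated by the inputs, $\Omega$, and all draws, noise and probes before round $t$. It determines all transmissions in round $t$. The observer's information $\mathcal F_t\subset\mathcal H_t$ is generated by $\Omega$, the earlier probes, and the earlier residuals of the outlets and of layer $L$ on both sides. Let $V_j(t)$ be the list of earlier residuals of relay $j$.

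By induction on $t$, $\mathcal F_t$ determines the transmissions of the hub, the outlets and layer $L$ through round $t$. It follows that $\mathcal F_t$ and $V_j(t)$ together determine $u_j(t)$.

For a layer $\mathcal L$ of one side and a multi-index $\beta\in\mathbb N_0^D$, define in round $t$

$$X_{\mathcal L}(\beta)=\frac1{|\mathcal L|}\sum_{j\in\mathcal L}u_j^\beta,\qquad \Delta_{\mathcal L}(\beta)=X_{\mathcal L}(\beta)-\mathbb E[X_{\mathcal L}(\beta)\mid\mathcal F_t].$$

The *probes* of round $t$ are generated as follows. Draw a fresh $\beta$ with independent Poisson(1) coordinates. For each layer $\mathcal L$ of index $l\in\{1,\dots,L-1\}$, draw a sign $R_{\mathcal L}\in\{\pm1\}$ with

$$\mathbb E[R_{\mathcal L}\mid\mathcal H_t,\beta]=\kappa_l\Delta_{\mathcal L}(\beta),\qquad \kappa_l^2=2^l\lambda .$$

This is possible because $\kappa_l\le1/2$ and $|\Delta_{\mathcal L}|\le2$. Given $(\mathcal H_t,\beta)$, the signs are independent of one another and of the network's randomness. Write $R$ for the vector of signs.

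Finally, let $v_l(t)$ be the sum of $\mathbb E\,\Delta_{\mathcal L}(\beta)^2$ over the two layers of index $l$, with $\beta$ random. Then $v_0(t)\le2$.

**Lemma 1.** Fix a side, a round $t$ and $l\in\{1,\dots,L-1\}$. Let $\mathsf P$ be the law, given $\mathcal H_t$, of the new residuals of the outlet, layer $L$ and layer $l$. There is an $\mathcal F_t$-measurable law $\mathsf Q$ under which the residuals of layer $l$ are independent of one another and of the rest, and

$$\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf Q)\le C\lambda\big(1+mv_{l-1}(t)+mv_{L-1}(t)\big). \tag{A1}$$

For the outlet and layer $L$ alone, the same holds without the term $mv_{l-1}(t)$.

*Proof.* Densities and norms are taken with respect to standard Gaussian measure. Let

$$G(u,\xi)=e^{a\langle u,\xi\rangle-a^2|u|^2/2}-1=\sum_{\beta\ne0}\frac{a^{|\beta|}u^\beta}{\beta!}\mathrm{He}_\beta(\xi),$$

where the Hermite polynomials are orthogonal and $\|\mathrm{He}_\beta\|^2=\beta!$. Thus $G(u,\cdot)$ is centered, exceeds $-1$, and has squared norm at most $e^Da^2$.

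For a relay $j$ whose preceding layer is $\mathcal L$, let $g_j$ be the average of $G(u_i,\cdot)$ over $i\in\mathcal L$. Put $\hat g_j=\mathbb E[g_j\mid\mathcal F_t]$. Since the Poisson weights are $e^{-D}/\beta!$,

$$\|g_j-\hat g_j\|^2=\sum_{\beta\ne0}\frac{a^{2|\beta|}}{\beta!}\Delta_{\mathcal L}(\beta)^2\le e^Da^2\,\mathbb E_\beta\Delta_{\mathcal L}(\beta)^2. \tag{A2}$$

Let $\eta$ be the outlet's residual. For $k$ in layer $L$ put $w_k=1+G(u_k,\eta)$, and let $\bar w$ be the average of the $w_k$. The density of $\eta$ is $\bar w$. It is $\mathcal F_t$-measurable, and we use it in $\mathsf Q$ as well.

Given $\eta$, the relay $J_L$ has distribution $\pi_k=w_k/(m\bar w)$, while the coin and the other $J$'s keep their independent laws. Set $\pi_j=1/m$ on layer $l$. Let $\mathcal I$ be the union of layers $l$ and $L$, and put $S=\sum_{j\in\mathcal I}\pi_j^2\le2$.

Given $\mathcal H_t$ and $\eta$, the residuals in $\mathcal I$ have density

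$$P=1+p\sum_{j\in\mathcal I}\pi_jg_j(\xi_j)+p\sum_{j\in\text{layer }l}\ \sum_{k\in\text{layer }L}\pi_j\pi_k\,g_j(\xi_j)g_{jk}(\xi_k).$$

Here $g_{jk}=G(u_j,\cdot)$ if $l=L-1$, and $g_{jk}=g_k$ otherwise. Define the conditional density under $\mathsf Q$ by

$$Q=\prod_{j\in\mathcal I}\Big(1+\frac{p\pi_j}{1+\pi_j}\hat g_j(\xi_j)\Big).$$

The factors belonging to layer $l$ do not depend on $\eta$, so $\mathsf Q$ has the required independence. Each factor is at least $1/(1+\pi_j)\ge e^{-\pi_j}$, which gives $Q\ge e^{-2}$.

Expand $P-Q$. Products of centered functions of different sets of variables are orthogonal. The squared norms of the resulting parts are bounded as follows.

- The one-variable terms contribute at most $2p^2\sum_j\pi_j^2\|g_j-\hat g_j\|^2+Cp^2a^2\sum_j\pi_j^4$.
- The two-variable terms of $P$ contribute at most $Cp^2a^4S^2$.
- The terms of $Q$ with two or more variables contribute at most $e^z-1-z\le Cz^2$, where $z=e^Dp^2a^2S$.

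Since KL is at most the $\chi^2$-divergence,

$$\mathrm{KL}(P\|Q)\le e^2\|P-Q\|^2\le Cp^2\Big(\sum_{j\in\mathcal I}\pi_j^2\|g_j-\hat g_j\|^2+a^2S^2\Big). \tag{A3}$$

It remains to average over $\eta$. On layer $L$, Cauchy–Schwarz gives $(\sum_k\pi_k^2)^2\le\sum_k\pi_k^3$. Write $\mathbb E_0$ for expectation over a standard Gaussian $\eta$. By Jensen's inequality,

$$\mathbb E\Big[\sum_k\pi_k^3\,\Big|\,\mathcal H_t\Big]=\frac1{m^3}\sum_k\mathbb E_0\big[w_k^3\bar w^{-2}\big]\le\frac1{m^4}\sum_{k,i}\mathbb E_0\big[w_k^3w_i^{-2}\big]\le\frac C{m^2}.$$

Hence $\mathbb E[S^2\mid\mathcal H_t]\le C/m^2$ and $\mathbb E[S\mid\mathcal H_t]\le C/m$. The norm $\|g_j-\hat g_j\|$ is $\mathcal H_t$-measurable and is the same for all $j$ in a layer. So (A2) and (A3) give (A1).

The last assertion follows from the same calculation with $\mathcal I$ equal to layer $L$. ∎

For $1\le l\le L-1$, let $V$ be the family of the $V_j(t)$ over the $2m$ relays of index $l$. Define its conditional total correlation

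$$\Phi_l(t)=\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(V\mid\mathcal F_t)\,\Big\|\,\bigotimes_j\mathrm{Law}(V_j\mid\mathcal F_t)\Big).$$

It is nonnegative, and $\Phi_l(1)=0$.

**Lemma 2.** With every $v_k$ evaluated in round $t$,

$$\Phi_l(t+1)-\Phi_l(t)\le\sum_{k=1}^{L-1}\kappa_k^2v_k-\frac m4\kappa_l^2v_l^2+C\lambda\big(1+mv_{l-1}+mv_{L-1}\big). \tag{A4}$$

*Proof.* First reveal the probes. The index $\beta$ is independent of $\mathcal H_t$ and changes nothing. By the chain rule, conditioning on $R$ changes the total correlation by

$$I(V;R\mid\mathcal F_t,\beta)-\sum_jI(V_j;R\mid\mathcal F_t,\beta).$$

A sign with mean $s$ has divergence between $s^2/2$ and $s^2$ from a uniform sign. The upper estimate gives

$$I(V;R\mid\mathcal F_t,\beta)\le I(\mathcal H_t;R\mid\mathcal F_t,\beta)\le\sum_{k=1}^{L-1}\kappa_k^2v_k. \tag{A5}$$

Let $\mathcal L$ be a layer of index $l$. For $j\in\mathcal L$ put $\zeta_j=\mathbb E[\Delta_{\mathcal L}(\beta)\mid V_j,\mathcal F_t,\beta]$. Given $(\mathcal F_t,\beta)$, the sign $R_{\mathcal L}$ is uniform. Given $V_j$ as well, it has mean $\kappa_l\zeta_j$. The lower estimate therefore gives

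$$I(V_j;R\mid\mathcal F_t,\beta)\ge\tfrac12\kappa_l^2\,\mathbb E\zeta_j^2 .$$

The monomial $u_j^\beta$ is determined by $(V_j,\mathcal F_t,\beta)$ and has absolute value at most 1. Consequently,

$$\mathbb E\Delta_{\mathcal L}^2=\mathbb E[X_{\mathcal L}\Delta_{\mathcal L}]=\frac1m\sum_{j\in\mathcal L}\mathbb E[u_j^\beta\zeta_j]\le\Big(\frac1m\sum_{j\in\mathcal L}\mathbb E\zeta_j^2\Big)^{1/2}.$$

Summing over both sides yields $\sum_jI(V_j;R\mid\mathcal F_t,\beta)\ge m\kappa_l^2v_l^2/4$. This accounts for the first two terms of (A4).

Now run the round, and let $\mathcal F_t^+$ denote $\mathcal F_t$ enlarged by the probes. Compare the true law with a reference law constructed in three steps:

1. Draw $\mathcal F_t^+$ from its true law.
2. Draw the $V_j$ independently from their true conditional marginals.
3. Draw the new residuals from the laws $\mathsf Q$ of Lemma 1, independently on the two sides.

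Under the reference law, the lists $V_j(t+1)$ are independent given $\mathcal F_{t+1}$. Total correlation is the least expected divergence from a conditionally independent law. Thus $\Phi_l(t+1)$ is at most the divergence of the true law from the reference law.

By the chain rule, this divergence is the total correlation given $\mathcal F_t^+$ plus the expected divergence of the new residuals given $(\mathcal F_t^+,V)$. By convexity, the second term can only increase if we condition on all of $\mathcal H_t$ and the probes. The two sides are then independent, and Lemma 1 bounds the term by the last term of (A4). ∎

**Completion of the proof.** Let $\bar v_l$ be the average of $v_l(t)$ over $t\le T$. Sum (A4) over $t$, use $\Phi_l(T+1)\ge0=\Phi_l(1)$, apply Jensen's inequality, and divide by $\lambda T$. For $1\le l\le L-1$ this gives

$$\frac m4\,2^l\bar v_l^{\,2}\le\sum_{k=1}^{L-1}2^k\bar v_k+C\big(1+m\bar v_{l-1}+m\bar v_{L-1}\big). \tag{A6}$$

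Put $\Psi=\max_{0\le l\le L-1}2^l\bar v_l$. If $\Psi>2$, the maximum is attained at some $l\ge1$, and (A6) implies

$$\tfrac14\,m2^{-l}\Psi^2\le L\Psi+C\big(1+3m2^{-l}\Psi\big).$$

Since $m2^{-l}\ge L$, we conclude in either case that $\Psi\le C$. In particular, $m\bar v_{L-1}\le2L\Psi\le CL$.

In round $t$, the observer receives the probes and the residuals of the outlets and of layer $L$. The information these carry about $\mathcal H_t$ is bounded by (A5) and by the last assertion of Lemma 1. Here we use that conditional mutual information is at most the expected divergence from any law known to the observer. Since $\mathcal F_{T+1}$ determines $\Pi$, the chain rule gives

$$I(Z,Z';\Pi\mid\Omega)\le T\lambda\Big(\sum_{k=1}^{L-1}2^k\bar v_k+C(1+m\bar v_{L-1})\Big)\le CLT\lambda .$$

This is (4). ∎

### A.3 Proof of Theorem 2

We may assume that $T\le N\tau$, since otherwise both bounds hold.

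**Choice of the network.** Let $L$ be the largest integer with $L^22^L\le N/16$. For large $N$ we have $L\ge2$, $L\le C\Lambda$ and $N/72\le Lm\le N/16$. Put

$$p=\min\{1,\ln(200N\tau)/B\}\le C\Lambda/B .$$

For any input distribution, write $K=I(Z,Z';\Pi\mid\Omega)$. Theorem 3 gives

$$K\le C\,T\Lambda^5/\tau. \tag{A7}$$

For an integer $n\le N/22$ chosen below, the holders come in groups of $q=\lfloor N/(22n)\rfloor\ge N/(44n)$ agents. There will be at most $4nq$ possible holder labels and at most $3nq$ holders present. The construction then needs at most $3+4Lm+11nq\le N$ agents. Any remaining agents are inserted into the collector chains.

We use the data of case 1, with reward 0 at every agent that is not a holder. By (5), an output within $\varepsilon$ of $\theta^*$ determines the number of groups with reward 1 to within $44n\varepsilon/c_*$.

**Admissibility.** Suppose that each side has a successful coin in some set of rounds. In the union of those graphs, the hub reaches every holder and collector. It reaches every relay either directly or along the sampled path, and hence it reaches both outlets. Every holder and relay reaches a collector, which reaches the hub through its chain, the sampled path and the outlet. The union is therefore strongly connected.

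Except with probability $2T(1-p)^B\le0.01$, both sides have a success in every window of $B$ rounds within $[1,T]$. In that case, continuing with successful coins gives an admissible infinite sequence. The draws are independent of the seeds and the noise, so the protocol's guarantee applies to each such sequence.

**Reduction to two parties.** Round all transmissions to a fine finite grid. This changes the conditional means in (2) by an arbitrarily small amount. By the chain rule for KL and Pinsker's inequality, a sufficiently fine grid changes the law of the outputs by at most $0.01$ in total variation. We apply (A7) to the rounded protocol. For every input pair, its hub is within $\varepsilon$ of $\theta^*$ with probability at least $0.64$.

Given $\Omega$, the sequence $\Pi$ is the transcript of a two-party protocol with private randomness and inputs $Z,Z'$. Indeed, each party can compute the hub's transmissions from the transcript so far. It can then run the holders in its own input, since they listen only to the hub. It runs its collectors, relays and outlet with private draws and noise, and announces the outlet's transmission. The hub's output is a function of $(\Omega,\Pi)$.

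By (A7), it suffices to prove $K\ge cn$ for a suitable $n$ and input distribution.

**Part (i).** We use the following result of Hadar et al. [13, Eq. (10)]. Under $\mathsf P_\delta$, let the pairs $(s_k,s'_k)$, $k\le n$, be independent pairs of uniform signs with correlation $\delta$. Then the transcript $\Pi$ of any interactive protocol with private randomness and inputs $s,s'$ satisfies

$$\mathrm{KL}\big(\mathsf P_\delta^{\,s,\Pi}\,\big\|\,\mathsf P_0^{\,s,\Pi}\big)\le\delta^2\,I_{\mathsf P_\delta}(s,s';\Pi). \tag{A8}$$

Take $n=\min\{\lfloor N/22\rfloor,\lfloor(c_*/(44\varepsilon))^2\rfloor\}$. The hypotheses on $N$ and $\varepsilon$ let us assume $n>576$. The possible holder groups are indexed by $(k,r,e)$, where $k\le n$, the reward is $r\in\{0,1\}$, and $e\in\{\pm1\}$. For each $k$:

- the first side hears the groups $(k,1,s_k)$ and $(k,0,s_k)$;
- the second side hears the groups $(k,1,s'_k)$ and $(k,0,-s'_k)$.

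Exactly three groups are present for each $k$. The network therefore always has $N$ agents, and at most $2N$ labels are needed. The number of groups with reward 1 is $(3n-\langle s,s'\rangle)/2$. Thus the hub estimates $\langle s,s'\rangle$ to within $2\sqrt n$ with probability at least $0.64$.

Put $\delta=24/\sqrt n$. The inner product has mean $24\sqrt n$ under $\mathsf P_\delta$, mean 0 under $\mathsf P_0$, and variance at most $n$ under both. By Chebyshev's inequality, the hub's estimate exceeds $12\sqrt n$ with probability at least $0.63$ under $\mathsf P_\delta$ and at most $0.37$ under $\mathsf P_0$.

By Pinsker's inequality, the two laws of $(\Omega,\Pi)$ have divergence at least $2(0.26)^2>1/8$. Apply (A8) for each value of $\Omega$ and average. Under $\mathsf P_\delta$ this gives

$$K\ge\frac1{8\delta^2}=\frac n{4608}.$$

Since $n\ge c\min\{N,\varepsilon^{-2}\}$, part (i) follows.

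**Part (ii).** The set of holders must now be fixed. We use a cyclic promise on the inputs, a device also used for fault-tolerant summation [14]. We then prove directly the instance we need of the discrepancy bound for information [15].

Take $n=\min\{\lfloor N/22\rfloor,\lfloor c_*/(100\varepsilon)\rfloor\}$ and $n$ fixed groups. For each group, a side's input is the group's reward if the side hears it, and $*$ otherwise. Independently for each group, draw the pair of inputs uniformly from

$$(0,0),\ (0,*),\ (1,*),\ (1,1),\ (*,1),\ (*,0).$$

Let $\chi=\pm1$ be the parity of the number of groups with reward 1. Since $44n\varepsilon/c_*<1/2$, the hub finds $\chi$ with probability at least $0.64$. Hence

$$\mathbb E\big|\mathbb E[\chi\mid\Omega,\Pi]\big|\ge0.28. \tag{A9}$$

For one group, list the values of $\chi$ in the order $0,1,*$, with 0 for excluded pairs:

$$\begin{pmatrix}1&0&1\\0&-1&-1\\1&-1&0\end{pmatrix}.$$

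This symmetric matrix has eigenvalues $0$ and $\pm\sqrt3$. Each allowed pair has probability $1/6$, and both marginals are uniform. Taking tensor powers, for all functions $f,f'$ we obtain

$$\big|\mathbb E[\chi f(Z)f'(Z')]\big|\le(\sqrt3/2)^n\sqrt{\mathbb E f(Z)^2\ \mathbb E f'(Z')^2}. \tag{A10}$$

In a two-party protocol, the posterior density of the inputs given $(\Omega,\Pi)$, relative to the prior, factors as $f(Z)f'(Z')$ with $f,f'\ge0$. Its logarithm has mean $K$. The negative part of the logarithm has mean at most $1/e$, because $-x\ln x\le1/e$. So $\mathbb E|\ln(ff')|\le K+1$. With $\nu=10(K+1)$, the event $|\ln(ff')|>\nu$ has probability at most $0.1$.

Fix $(\Omega,\Pi)$, and for $k\in\mathbb Z$ define

$$E_k=\{e^k\le f<e^{k+1}\},\qquad E'_k=\{|k+\ln f'|\le\nu+1\}.$$

The rectangles $E_k\times E'_k$ are disjoint and cover the event $|\ln(ff')|\le\nu$. Each value of $Z'$ lies in at most $2\nu+3$ of the sets $E'_k$.

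By (A10), the $k$th rectangle contributes to the posterior mean of $\chi$ at most

$$(\sqrt3/2)^ne^{\nu+2}\sqrt{\Pr(E_k)\Pr(E'_k)}$$

in absolute value, where the probabilities are taken under the prior. Sum over $k$ by Cauchy–Schwarz, average over $(\Omega,\Pi)$, and use (A9):

$$0.28\le0.1+(\sqrt3/2)^ne^{\nu+2}\sqrt{2\nu+3}.$$

It follows that $\nu\ge cn-C$, and so $K\ge cn$ once $n$ is large. Since $n\ge c\min\{N,\varepsilon^{-1}\}$, part (ii) follows from (A7). ∎
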